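\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amssymb,mathtools}
\usepackage[margin=1.2in]{geometry}

\begin{document}

\title{Complexity of Elimination Rules when the Last Few Places of the Ballots are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Elimination Rules with a Few Hidden Places}
\institute{}
\maketitle

\begin{abstract}
Suppose that only the top part of each ballot is visible and we want to know whether a given candidate can still win. For an elimination rule with $m$ candidates, the natural approach is to check the $m!$ elimination orders one by one. Menon and Larson used this approach to claim a polynomial-time algorithm for weighted Coombs elections with a bounded number of candidates. We show that their problem is NP-complete for three candidates, and that removing the weights does not rescue the approach. Consider the elimination version of any scoring rule that gives its lowest score to a bounded number of positions and has integer scores of size $2^{o(m^2)}$, such as the rule of Coombs or of Baldwin. Under the Exponential Time Hypothesis, the problem with $n$ unweighted voters cannot be solved in time $2^{o(m^2)}n^{O(1)}$. This holds even if each ballot hides a bounded number of places and the elimination order is given. For polynomially bounded scores, boundedly many hidden places and a fixed tie-breaking order, we match the exponent up to a factor $O(\log m)$.
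\end{abstract}

\section{Introduction}
Many elections choose their winner by repeatedly removing the candidate with the lowest score. Single Transferable Vote (STV), Coombs' rule and Baldwin's rule do so with plurality, veto and Borda scores, respectively. A small change in an early round can alter all the later ones, which makes these rules hard to reason about. Algorithms commonly cope with this by fixing the order of the eliminations and asking whether that order can be realized.

A strategic agent seldom sees the other ballots in full. It may know whom the other voters favor without knowing how they order the candidates they like least. Before deciding how to vote, it would then want to find out who can still win. We ask how much of the difficulty of this question lies in finding the elimination order.

The question is a case of the possible winner problem \cite{konczak,xia}, which Baumeister et al.\ studied for truncated ballots \cite{baumeister}. Dey and Misra examined how little missing information makes the possible winner problem NP-hard \cite{dey}. For many rules the unweighted problem is fixed-parameter tractable in the number $m$ of candidates \cite{bhn}, and Knop et al.\ obtained the dependence $2^{O(m^6\log m)}$ for scoring rules with small scores and for several other rules \cite{knop}. Among elimination rules, Coombs' and Baldwin's are NP-hard to manipulate when $m$ is unbounded \cite{dnw,dknwx}, and Jelvani and Marian give an algorithm for possible STV winners with outstanding ballots \cite{jelvani}. Two papers are closest to this one. Coleman and Teague solved weighted coalitional manipulation of Coombs' rule for bounded $m$ by trying all elimination orders \cite{coleman}. Menon and Larson introduced manipulation under top-truncated uncertainty, and stated that the same method works there \cite[Theorems 20 and 21]{menon}. Coombs' rule is the only scoring elimination rule that they classify as easy.

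We first show that these two statements are false unless P${}={}$NP. Our main result concerns unweighted voters. It applies to every scoring rule that gives its lowest score to at most $t$ positions, for a constant $t$, and has integer scores of size $2^{o(m^2)}$. Under the Exponential Time Hypothesis (ETH), checking even \emph{one} given elimination order cannot be done in time $2^{o(m^2)}n^{O(1)}$, although no ballot hides more than $t+4$ places. We know of no earlier lower bound for the unweighted problem that rules out time $m!\,n^{O(1)}$. We then give upper bounds for a bounded number of hidden places and a fixed tie-breaking order. They show that the exponent is optimal up to a factor $O(\log m)$ for polynomially bounded scores, and they yield a dichotomy for pure scoring rules with scores $2^{o(m^2)}$. The longer proofs are in the appendix.

\section{Preliminaries}
An election has a set $C$ of $m$ candidates and $n$ voters. A top-truncated ballot lists some of the candidates, best first. The others are \emph{hidden} on that ballot. An \emph{extension} of the ballot appends zero or more of its hidden candidates, and a \emph{completion} appends all of them. Voters are unweighted except in Section~\ref{sec:weighted}.

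\subsection{Voting Protocols}
A scoring rule $X$ gives, for each $k\ge2$, an integer vector $\alpha^k=\langle\alpha^k_1,\dots,\alpha^k_k\rangle$ that can be computed in time polynomial in $k$. We normalize so that $\alpha^k_1\ge\dots\ge\alpha^k_k=0$ and the entries have greatest common divisor 1. We write $\zeta(k)$ for the number of zeros in $\alpha^k$, and $H=\max_{k\le m}\alpha^k_1$. Veto and Borda have $\zeta(k)=1$, while plurality has $\zeta(k)=k-1$. Following Betzler and Dorn \cite{betzler}, but ignoring finitely many $k$, we call $X$ \emph{pure} if $\alpha^{k+1}$ arises from $\alpha^k$ by inserting one entry.

The rule eliminate($X$) proceeds in rounds. When the set $R$ of candidates remains, each ballot is restricted to $R$. Its $i$th listed candidate gets $\alpha^{|R|}_i$ points and its unlisted candidates get none. This is the round-up convention of \cite{nina,menon}. The total that a profile $P$ gives to $x$ is denoted by $s_P(x,R)$. A candidate with the lowest total is removed, and the last one left wins. Coombs' rule here means eliminate(veto), and Baldwin's rule is eliminate(Borda).

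Ties are broken by a fixed order on $C$. Our lower bounds also hold if the preferred candidate must win under every way of breaking ties, or under some way.

\subsection{Evaluation and Manipulation}
We use the problems of \cite[Section 5.1]{menon} with probability threshold zero.

\begin{definition}[Evaluation]
The input is a profile of top-truncated ballots and a candidate $p$. The question is whether some extension of the ballots makes $p$ win. The restriction to unweighted ballots that each hide at most $\ell$ candidates is called $\ell$-Evaluation.
\end{definition}

Evaluation is the same as extension-bribery with zero costs. In Constructive Weighted Individual Manipulation under Top-truncated Uncertainty (CWIM-TTU), there is also one weighted manipulator who may cast any ballot. All our results remain true if only completions are allowed, which gives the usual possible winner problem.

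The \emph{hidden score} of $x$ in a round is the number of points it gets from the ballots on which it was originally hidden. Extending a ballot affects only hidden scores, and it lowers no score in any set $R$.

\subsection{Computational Complexity}
For weighted voters we reduce from Partition, which asks whether positive integers $k_i$ with sum $2K$ can be split into two parts with sum $K$. For unweighted voters we assume ETH. By the sparsification lemma, it implies that 3-SAT with $\mu$ variables and $O(\mu)$ clauses has no $2^{o(\mu)}$-time algorithm \cite{ipz}. We pass through the following problem.

\begin{definition}[Triangle Selection]
The input consists of disjoint sets $A,B,D$ of $q$ points each and a family $\mathcal T\subseteq A\times B\times D$. An \emph{edge} is a pair of points contained in a triple of $\mathcal T$. The question is whether some subfamily contains every edge exactly once.
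\end{definition}

\begin{theorem}\label{thm:triangle}
Under ETH, Triangle Selection cannot be solved in time $2^{o(q^2)}$, even when $|\mathcal T|=O(q^2)$.
\end{theorem}

The proof combines two known ideas. Its gadgets are in the style of Holyer \cite{holyer} and Colbourn \cite{colbourn}, and it compresses them with a harmonious coloring, as in \cite{agrawal}. Kowalik and Soca{\l}a proved a bound of the same form for list edge coloring \cite{kowalik}.

\section{Weighted Voters}\label{sec:weighted}
The algorithm in \cite[Theorem 20]{menon} guesses an elimination order and completes every ballot in the reverse of that order. Consider four ballots $(a)$ and three ballots $(p,b,a)$. The algorithm turns every $(a)$ into $(a,p,b)$, so $b$ is removed and $a$ defeats $p$. If two of the four become $(a,b,p)$ instead, then $a$ is removed and $p$ wins. Ballots that cannot veto the intended loser may therefore have to spread their vetoes. With weights, this is hard.

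\begin{theorem}\label{thm:weighted}
For 3-candidate eliminate(veto), weighted Evaluation is NP-complete. So is CWIM-TTU with a manipulator of weight 1.
\end{theorem}

\begin{proof}
Both problems are in NP. Given a Partition instance, create a ballot $(a)$ of weight $4k_i$ for each $i$, and a ballot $(p,b,a)$ of weight $4K+2$. In an extension, let $x$, $y$ and $u$ be the sums of the $k_i$ whose ballots have $b$ second, have $p$ second, and are unchanged, respectively. In the first round, the total weights of the ballots that give no point to $a$, $p$ and $b$ are $4K+2$, $4(x+u)$ and $4(y+u)$.

If there is a partition, take $x=y=K$. Then $a$ is removed and $p$ defeats $b$ by $8K+2$ to $4K$. If there is none, then $\max(x+u,y+u)\ge K+1$ in every extension, so $p$ or $b$ is removed first. In the latter case $a$ defeats $p$ by $8K$ to $4K+2$. Each of these comparisons has a margin of at least 2, so neither tie-breaking nor a manipulator of weight 1 affects the conclusion. \qed
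\end{proof}

\section{Unweighted Voters}
Without weights, Evaluation is polynomial for each fixed $m$, and the issue is how the running time grows with $m$. We prove the lower bound first and then show that it is nearly tight.

\subsection{Lower Bounds}
An elimination order carries only $O(m\log m)$ bits, but it imposes $\Theta(m^2)$ comparisons between scores. We show that a constant fraction of these comparisons can be prescribed independently.

\begin{definition}[Schedule]
A schedule is an order $c_1,\dots,c_m=p$ of $C$, together with an integer $t\ge1$, a set of \emph{watched} candidates and a set of rounds called \emph{tests}. Each watched candidate is some $c_i$ with $i$ even and $i\le m-3$. Each test $r$ is odd and satisfies $r\le m-t-2$ and $\zeta(m-r+1)=t$.
\end{definition}

We put $R_r=\{c_r,\dots,c_m\}$ and write $h_r(x)$ for the hidden score of $x$ when $R_r$ remains. We name the candidates so that ties remove watched candidates before the others.

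\begin{theorem}\label{thm:frame}
Let $X$ be any scoring rule. Take a schedule, a profile $S$ of $N\ge1$ ballots that hide only watched candidates, and an integer target $\tau_r(x)\in[0,NH]$ for each test $r$ and each watched $x\in R_r$. In time $(m!\,NH)^{O(1)}$ one can add $(mNH)^{O(1)}$ complete ballots so that an extension makes $p$ win eliminate($X$) if and only if $h_r(x)\ge\tau_r(x)$ for all the targets. Whenever $p$ wins, the elimination order is $c_1,\dots,c_{m-1}$.
\end{theorem}

The proof lets $X$ imitate Baldwin's rule approximately, and then corrects the errors in the tests by swapping adjacent candidates. To apply the theorem, we give each triple of a Triangle Selection instance one incomplete ballot. Comparing the hidden score of $x$ before and after $x'$ is removed reveals how many selected triples contain both. This leads to the main result.

\begin{theorem}\label{thm:main}
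Let $X$ be a scoring rule with $H=2^{o(m^2)}$ and $\zeta(k)\le t_0$ for all $k$, where $t_0$ is a constant. Under ETH, $(t_0+4)$-Evaluation for eliminate($X$) cannot be solved in time $2^{o(m^2)}n^{O(1)}$. This holds even if $n=(mH)^{O(1)}$, only $O(m^2)$ ballots are incomplete, and the input specifies the only elimination order by which $p$ might win. For veto, it holds already for 3-Evaluation.
\end{theorem}

\begin{corollary}
Under ETH, neither 3-Evaluation for Coombs' rule nor 5-Evaluation for Baldwin's rule can be solved in time $2^{o(m^2)}$, even with $m^{O(1)}$ voters.
\end{corollary}

\subsection{Upper Bounds}
On the instances of Theorem~\ref{thm:main}, trying all extensions takes time $2^{O(m^2)}n^{O(1)}$, so the bound is tight for them. For polynomially bounded scores, allowing any number of incomplete ballots costs at most a logarithmic factor in the exponent. The algorithm uses a halving technique from integer programming \cite{jr,jkpt}.

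\begin{theorem}\label{thm:upper}
For every scoring rule $X$ and every fixed $\ell$, $\ell$-Evaluation for eliminate($X$) can be solved in time $(mH)^{O(m^2)}n^{O(1)}$.
\end{theorem}

Next, the assumption on $\zeta$ in Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:easy}
If $\zeta(k)\to\infty$, then $\ell$-Evaluation for eliminate($X$) is in P for every fixed $\ell$.
\end{theorem}

\begin{proof}
Choose $k_0$ with $\zeta(k)\ge\ell$ for all $k>k_0$. While more than $k_0$ candidates remain, all hidden scores are zero, so these rounds do not depend on the extension. On the last $k_0$ candidates there are only constantly many ballots and extensions. We try all the polynomially many choices of how many ballots of each kind receive each extension. \qed
\end{proof}

For a pure rule, $\zeta$ is eventually nondecreasing. Hence it is bounded or tends to infinity, and we obtain a dichotomy.

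\begin{corollary}
Let $X$ be pure with $H=2^{o(m^2)}$. If $\zeta$ is unbounded, then $\ell$-Evaluation for eliminate($X$) is in P for every $\ell$. Otherwise, under ETH, there is an $\ell$ for which it cannot be solved in time $2^{o(m^2)}n^{O(1)}$.
\end{corollary}

Finally, for Coombs' rule with $m^{O(1)}$ voters, the quadratic exponent starts at exactly three hidden places.

\begin{theorem}\label{thm:two}
For eliminate(veto), 2-Evaluation can be solved in time $m!\,(n+1)^m(mn)^{O(1)}$. This is $2^{O(m\log m)}$ when $n=m^{O(1)}$.
\end{theorem}

\section{Conclusion and Future Work}
For Coombs' rule, a coalition that sees all the other ballots only has to find the right elimination order. Under ETH, hiding the last three places of some ballots makes the problem harder than searching through all such orders. The same lower bound holds, with boundedly many hidden places, for every rule with boundedly many zeros and scores $2^{o(m^2)}$. Table~\ref{tab} collects the results.

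\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Scoring rule} & \textbf{Setting} & \textbf{Evaluation}\\ \hline
Veto & weighted, $m=3$ & NP-complete\\
Veto & $\ell=2$, $n=m^{O(1)}$ & $2^{O(m\log m)}$\\
Veto & $\ell\ge3$ & $2^{O(m^2\log m)}$, not $2^{o(m^2)}$\\
Borda & $\ell\ge5$ & $2^{O(m^2\log m)}$, not $2^{o(m^2)}$\\
$\zeta\le t_0$, $H=m^{O(1)}$ & $\ell\ge t_0+4$ & $2^{O(m^2\log m)}$, not $2^{o(m^2)}$\\
$\zeta\to\infty$ & any $\ell$ & P\\ \hline
\end{tabular}
\medskip
\caption{Evaluation for eliminate($X$) with a fixed tie-breaking order. After the first row, voters are unweighted, $\ell$ is fixed, factors $n^{O(1)}$ are omitted, and lower bounds assume ETH.}
\label{tab}
\end{table}

Several questions remain. We do not know whether the factor $\log m$ in the exponent is needed, or whether fewer than five hidden places suffice for Baldwin's rule. It would also be interesting to know whether a rule with many zeros, such as $\langle2,1,0,\dots,0\rangle$, needs a nearly quadratic exponent when the number of hidden places is unrestricted.

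\appendix
\section*{Appendix: Proofs}

\subsubsection{Proof of Theorem \ref{thm:triangle}.}
Take a 3-SAT formula with $\mu$ variables and $O(\mu)$ clauses. As in the standard reduction to 1-in-3-SAT, replace each clause $l_1\vee l_2\vee l_3$ by the equations
\[
\bar l_1+w_1+w_2=1,\qquad l_2+w_2+w_3=1,\qquad \bar l_3+w_3+w_4=1
\]
with new 0/1 variables $w_i$. Next, replace each variable $v$ having $k$ occurrences by $v_1,\dots,v_{2k}$, and add the equations $v_i+v_{i+1}=1$ for $i<2k$. The $i$th occurrence becomes $v_{2i}$ if it is positive and $v_{2i-1}$ if it is negated. The resulting system has size $O(\mu)$, has no negations, and is solvable exactly when the formula is satisfiable. Each variable is in at most three equations, and two equations share at most one variable.

\paragraph{The triples.}
Call the equations containing a variable its \emph{sites}, and add private sites so that each variable has exactly three. For each site $e$ create points $a_e,b_e,d_e$. For a variable with sites $e_0,e_1,e_2$, include $(a_{e_i},b_{e_j},d_{e_l})$ as a \emph{true} triple if $i+j+l\equiv1\pmod3$, and as a \emph{false} triple if $i,j,l$ are distinct. For each private site $e$, also include $(a_e,b_e,d_e)$.

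An edge between different sites lies in exactly two triples, a true one and a false one of the same variable. A solution selects exactly one of the two. Two false triples of a variable that agree in one coordinate, with index $l$ there, each share an edge with the true triple that has $l$ there and $l-1 \pmod 3$ elsewhere. Transpositions connect all six permutations, so a solution selects either all or none of the variable's false triples. Every true triple has an edge between different sites, so the true triples have the opposite status. Both choices cover the variable's edges between different sites exactly once.

An edge within a site lies in one true triple of each variable at that site and in no false triple. At an equation, it is thus covered once if and only if exactly one of the variables is true. At a private site, the extra triple is selected when the variable is false. Hence the instance has a solution if and only if the system does.

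\paragraph{Compression.}
The edges form a graph with $\mu'=O(\mu)$ points and degree at most $\Delta=14$. Let $k=\lceil\sqrt{\mu'}\,\rceil$ and color the points one at a time. When coloring $v$, avoid
\begin{itemize}
\item the colors already used $k$ times,
\item the colors of the points within distance two of $v$, and
\item the colors that already appear on an edge together with the color of a neighbor of $v$.
\end{itemize}
At most $k+\Delta^2+k\Delta^2$ colors are excluded, so $q=\Theta(\sqrt\mu)$ colors suffice. The last two conditions ensure that different edges get different pairs of colors. Now identify points that have the same letter ($a$, $b$ or $d$) and the same color, and pad each part to size $q$. Different edges stay different, so the instance is equivalent. It has $O(\mu)=O(q^2)$ triples, and a $2^{o(q^2)}$-time algorithm would contradict ETH. \qed

\subsubsection{Proof of Theorem \ref{thm:frame}.}
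Let $f=c_{m-1}$, and let $\mathcal R$ consist of the sets $R_r$ and $R_r\setminus\{x\}$ that have at least two elements. Put $E=m^3H$ and $\gamma_k=\alpha^k_1/(k-1)$, so that $1/m\le\gamma_k\le H$. For an antisymmetric matrix $M$ indexed by $C$, write $M(x,R)=\sum_{x'\in R}M(x,x')$, and let $\|M\|$ be its largest absolute entry. We prepare three tools and then assemble the election.

\paragraph{Step 1: prescribing values along the schedule.}
Given numbers $u_r(x)$ for $r<m$ and $x\in R_r\setminus\{f\}$, define $u_r(f)$ so that $\sum_{x\in R_r}u_r(x)=0$, and let $u_m(p)=0$. Set
\begin{equation}\label{eq:chain}
M(x,c_r)=-M(c_r,x)=u_r(x)-u_{r+1}(x)\qquad(x\in R_{r+1}).
\end{equation}
Then $M(x,R_r)=u_r(x)$ for all $x\in R_r$. For $x\in R_{r+1}$ this follows by backward induction on $r$. For $x=c_r$ it follows because both sides sum to zero over $R_r$. The entries of $M$ are at most $2m$ times the largest given number in absolute value, and they are integers if the given numbers are.

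\paragraph{Step 2: approximating a matrix by ballots.}
We claim that for every rational antisymmetric $M$ there is a profile $P$ of at most $m^2\|M\|$ complete ballots such that, for all $R\in\mathcal R$ and $x,x'\in R$,
\begin{equation}\label{eq:approx}
\bigl|s_P(x,R)-s_P(x',R)-\gamma_{|R|}\bigl(M(x,R)-M(x',R)\bigr)\bigr|\le E.
\end{equation}
The construction is in the spirit of McGarvey's \cite{mcgarvey}. Give each linear order $(\sigma_1,\dots,\sigma_m)$ the nonnegative weight
\[
\frac1{(m-1)!}\sum_{i=1}^{m-1}\bigl(\|M\|+M(\sigma_i,\sigma_{i+1})\bigr).
\]
The weights sum to $m(m-1)\|M\|$. The terms $\|M\|$ give equal scores to all members of $R$. For the other terms, fix $\{x,x'\}$ and pair each of the $(m-1)!$ orders having $x$ directly above $x'$ with the order in which the two are swapped. The paired terms have opposite signs, and their effects cancel unless $x,x'\in R$. In that case the two candidates occupy each of the $|R|-1$ pairs of consecutive places in $R$ equally often. The differences between consecutive scores average $\gamma_{|R|}$, so $x$ gains $\gamma_{|R|}M(x,x')$, $x'$ loses as much, and nobody else is affected. Thus the weighted profile satisfies \eqref{eq:approx} with error zero.

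Prescribing its total weight and its scores on $\mathcal R$ takes at most $m^3$ linear equations. A basic nonnegative solution of these has at most $m^3$ nonzero weights. Linear programming finds one in time polynomial in $m!$ and the bit length of $M$. Round its weights down and treat them as multiplicities. Each score falls by an amount in $[0,E]$, which proves the claim.

\paragraph{Step 3: correcting the tests.}
We construct a profile $Q$ of $(mH)^{O(1)}$ complete ballots with the following property. Given any integers $e_r(x)\in[-E,E]$, for tests $r$ and $x\in R_r\setminus\{f\}$, we can modify the ballots of $Q$ so that each $s_Q(x,R_r)$ changes by exactly $e_r(x)$.

To \emph{promote $x$ over $x'$} is to swap them on a ballot where $x'$ is directly above $x$. This changes only their two scores, and only in sets containing both. Let $g(r)$ be the least positive entry of the vector used in test $r$. The differences between consecutive entries of that vector have greatest common divisor 1. Hence every residue modulo $g(r)$ is a sum of fewer than $g(r)$ of them, with repetitions allowed.

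Go through the tests from last to first. In test $r$, promote each $x\in R_r\setminus\{c_r,f\}$ over $c_r$ on fewer than $g(r)$ ballots. Choose the places of the pair within $R_r$ so that the accumulated change in the score of $x$ in $R_r$ is congruent to $e_r(x)$ modulo $g(r)$. Then do the same for $c_r$ by promoting it over $f$. All these swaps involve $c_r$, so they do not disturb later tests. Over all tests we make at most $m^2H$ swaps, which change any score by at most $m^2H^2$.

The change still needed in test $r$ is now $g(r)u_r(x)$, for integers $|u_r(x)|\le E+m^2H^2$. Put $u_r=0$ in the other rounds, and let $M'$ be the integer matrix from Step 1. Whenever $M'(x,x')>0$, promote $x$ over $x'$ on $M'(x,x')$ ballots. Use ballots on which exactly $t-1$ candidates lie below the pair, all taken from $c_{m-t},\dots,c_m$. These candidates remain in every test, and the vector of a test has exactly $t$ zeros. So in each test $r$ containing both candidates, such a promotion moves $g(r)$ points from $x'$ to $x$. The total change for $x$ is $g(r)M'(x,R_r)=g(r)u_r(x)$, as required.

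There are $O(m^3)$ kinds of promotion. It suffices that $Q$ contain $2m(E+m^2H^2)$ separate ballots for each kind. In particular, $Q$ does not depend on the $e_r(x)$.

\paragraph{Step 4: enforcing the schedule.}
Let $M_0$ be the matrix from Step 1 for $u_{m-1}(p)=1$ and, when $r\le m-2$ and $x\ne f$,
\[
u_r(x)=\begin{cases}
-5&\text{if $x=c_r$, or if $r$ is a test and $x$ is watched,}\\
-1&\text{if $x=p$ and $c_r$ is watched,}\\
-4&\text{otherwise.}
\end{cases}
\]
This integer matrix has two properties.
\begin{enumerate}
\item[(i)] If $r$ is not a test, then $c_r$ is the unique minimizer of $M_0(\cdot,R_r)$ in $R_r$. In a test, the minimizers are $c_r$ and the remaining watched candidates.
\item[(ii)] If $r$ is a test and $x\in R_r$ is watched, then $p$ is the unique minimizer of $M_0(\cdot,R_r\setminus\{x\})$ in $R_r\setminus\{x\}$.
\end{enumerate}
Property (i) is immediate. For (ii), let $x=c_i$. Since $i+1\le m-2$ and $c_{i+1}$ is not watched, \eqref{eq:chain} gives $M_0(p,x)=3$. So removing $x$ takes the value of $p$ from $-4$ to $-7$. For $x'\notin\{x,p,f\}$, the entry $M_0(x',x)$ is a difference of two numbers in $\{-4,-5\}$, so the new value of $x'$ lies in $[-6,-3]$. The new values sum to zero, so that of $f$ is positive.

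Next, let $M_1$ be the matrix from Step 1 for
\[
u_r(x)=\bigl(1-\tau_r(x)-s_{S\cup Q}(x,R_r)+s_{S\cup Q}(c_r,R_r)\bigr)/\gamma_{|R_r|}
\]
when $r$ is a test and $x$ is watched, with all other given numbers zero. Here $S$ is unextended. Put
\[
E'=H(N+|Q|)+2mH\|M_1\|+E,\qquad \Lambda=m(\lceil E'\rceil+1),
\]
and let $P$ be the profile from Step 2 for $M_1+\Lambda M_0$. The election is $S\cup Q\cup P$, and its size and construction time are as stated.

Let $r$ be a test and let $x\in R_r$ be watched. By (i) and \eqref{eq:approx}, the score of $x$ minus that of $c_r$ is within $E$ of $1-\tau_r(x)$. Modify $Q$ by Step 3 to make all these differences exact. Since $c_r$ is hidden on no ballot, every extension then satisfies
\begin{equation}\label{eq:test}
s(x,R_r)-s(c_r,R_r)=1+h_r(x)-\tau_r(x).
\end{equation}
Moreover, for every extension and every $R\in\mathcal R$, the difference $s(x,R)-s(x',R)$ is within $E'$ of $\gamma_{|R|}\Lambda\,(M_0(x,R)-M_0(x',R))$. As $\gamma_{|R|}\Lambda>E'$, every strict inequality between values of $M_0$ also holds between the scores.

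If all targets are met, then (i) and \eqref{eq:test} show that the schedule is followed without any tie for the lowest score, and $p$ wins. Otherwise the schedule is followed up to the first test with a missed target. There a watched candidate has the lowest score and is removed. By (ii), $p$ is removed next.

The same election works if $p$ must win under every way of breaking ties. If some way suffices, replace the constant 1 by 0 in the definition of $M_1$, in the correction, and in \eqref{eq:test}. The schedule can then be followed exactly when all targets are met, and leaving it still removes $p$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}.}
Take an instance of Triangle Selection with $N=|\mathcal T|=O(q^2)$. We may assume that it is \emph{balanced}, meaning that each point has equally many neighbors in the two other parts. Otherwise it has no solution.

\paragraph{The schedule.}
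Let $L=4t_0(3q+2)$ and $m=2L+2t_0+4$. Consider one of the rounds $1,3,\dots,2L-1$, and suppose its vector has $t$ zeros. Let $0=\beta_0<\beta_1\le\dots\le\beta_4$ be its scores at places $t,\dots,t+4$ from the bottom, and put $g_i=\beta_i-\beta_{i-1}$. Let $j$ be the least index in $\{1,2,3\}$ with $g_{j+1}\ne g_j$, or let $j=4$ if there is none. Then $g_1=\dots=g_j>0$. At least $3q+2$ of these rounds have the same pair $(t,j)$, which we now fix. The numbers $\beta_i$ and $g_i$ may still vary between those rounds.

Let $Z=\{z_1,\dots,z_{j-1}\}$ if $j\le3$, and $Z=\{z_1,z_2\}$ if $j=4$. Call the members of $A\cup B\cup D\cup Z$ \emph{active}. Choose $3q+|Z|$ of the rounds with pair $(t,j)$ as tests. Schedule one active candidate in the round immediately after each test, taking first $A$, then $B$, then $D$, and then $Z$. Schedule a set $W$ of $t-1$ further candidates in rounds $2L+2,2L+4,\dots,2L+2(t-1)$. The watched candidates are the active ones and those in $W$. New candidates fill the other positions, with $p$ last.

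\paragraph{The ballots and targets.}
For each $(a,b,d)\in\mathcal T$, create a ballot that hides exactly $\{a,b,d\}\cup Z\cup W$. It hides at most $t_0+4$ candidates. For veto we have $t=j=1$, so it hides three. The ballot has two \emph{intended} completions, one for selecting the triple and one for not selecting it. Both put $W$ last, and they order the other hidden candidates as follows:
\[
\begin{array}{c|c|c}
&\text{selected}&\text{not selected}\\ \hline
j\le3&(b,d,a,z_{j-1},\dots,z_1)&(d,b,a,z_{j-1},\dots,z_1)\\
j=4&(d,z_1,b,z_2,a)&(z_1,a,b,d,z_2)
\end{array}
\]
When $W$ is last, the ballot's remaining hidden active candidates receive $\beta_0,\beta_1,\dots$ in each test, counting from the bottom.

For a subfamily of $\mathcal T$, let $y(xx')$ be the number of selected triples containing $x$ and $x'$. Let $y^*$ be 1 on edges and 0 on other pairs, so that the solutions are the subfamilies with $y=y^*$. In the two cases below we give explicit affine functions $F_{r,x}$ such that the intended completions yield $h_r(x)=F_{r,x}(y)$. For $x\in W$ the function is zero. We set $\tau_r(x)=F_{r,x}(y^*)$.

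If a solution exists, its intended completions meet every target exactly. In that case the targets lie in $[0,NH]$, and in each test they sum to the total hidden score, which is the same for all completions. We check these two conditions and reject if either fails.

Conversely, suppose that an extension meets all the targets. Complete it arbitrarily. No hidden score decreases, so the condition on the sums forces $h_r(x)=\tau_r(x)$ throughout. In the first test all hidden candidates remain and those in $W$ have hidden score zero. Hence $W$ lies within the last $t$ places of each of the $N$ ballots. The candidates in those places get no points in any test, so we may move $W$ to the very end without changing any $h_r(x)$. It remains to extract a solution.

\paragraph{Case 1: $j\le3$.}
Under intended completions, the hidden scores of the members of $A\cup Z$ do not depend on the subfamily. Consider a test before which the removed active candidates form a set $A'\subseteq A$. Selecting $(a,b,d)$ moves $g_{j+1}$ points from $d$ to $b$ if $a$ remains, and $g_j$ points if it does not. Therefore
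\begin{align*}
F_{r,b}(y)&=\text{const}+g_j\sum_{a\in A'}y(ab)+g_{j+1}\sum_{a\in A\setminus A'}y(ab),\\
F_{r,d}(y)&=\text{const}-g_j\sum_{a\in A'}y(ad)-g_{j+1}\sum_{a\in A\setminus A'}y(ad).
\end{align*}
In the later tests, let $B'\subsetneq B$ be the remaining part of $B$. Then
\[
F_{r,b}(y)=\text{const}+g_j\sum_{a\in A}y(ab),\qquad
F_{r,d}(y)=\text{const}-g_j\sum_{b\in B'}y(bd).
\]
Each constant is the hidden score when no triple is selected.

Now consider our completion. Since $\beta_0<\dots<\beta_j$, the exact targets in the first test force $z_1,\dots,z_{j-1}$ and then $a$, one after another, into the lowest available place on every ballot. So all completions are intended ones, and they define a subfamily with counts $y$. Put $\delta=y-y^*$.

The test with $A'=A$ gives $\sum_{a\in A}\delta(ab)=0$ for each $b$. The earlier tests then give $(g_j-g_{j+1})\sum_{a\in A'}\delta(ab)=0$ for every initial segment $A'$ of $A$. Since $g_j\ne g_{j+1}$, all $\delta(ab)$ vanish. In the same way, all $\delta(ad)$ vanish. The later tests give $\sum_{b\in B'}\delta(bd)=0$ for every proper final segment $B'$ of $B$. This also holds for $B'=B$, because balance gives
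\[
\sum_by(bd)=\sum_ay(ad)=\sum_ay^*(ad)=\sum_by^*(bd).
\]
Hence all $\delta(bd)$ vanish too, and the subfamily is a solution.

\paragraph{Case 2: $j=4$.}
For active $x$ and $x'$, let $\nu(x,x')$ count the ballots that hide both and are completed with $x\succ x'$. Since $\beta_i=ig_1$, every completion with $W$ last satisfies
\begin{equation}\label{eq:borda}
h_r(x)=g_1\sum_{x'\in R_r\text{ active}}\nu(x,x').
\end{equation}
Both intended completions have the five relations
\begin{equation}\label{eq:common}
z_1\succ a,\quad z_1\succ b,\quad z_1\succ z_2,\quad b\succ z_2,\quad d\succ z_2.
\end{equation}
They differ on the other five pairs, for which
\begin{gather*}
\nu(b,a)=y(ab),\qquad \nu(d,a)=y(ad),\qquad \nu(d,b)=y(bd),\\
\nu(d,z_1)=\sum_ay(ad),\qquad \nu(z_2,a)=\sum_by(ab).
\end{gather*}
The sum $\nu(x,x')+\nu(x',x)$ is fixed. So these formulas express all of $\nu$ as an affine function $\nu[y]$, and \eqref{eq:borda} defines $F_{r,x}$.

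Now consider our completion. If $x$ is scheduled after $x'$, then $\nu(x,x')$ is the difference between the values of $h_r(x)/g_1$ in the tests just before and just after the removal of $x'$. As all targets are met exactly, $\nu=\nu[y^*]$. Thus \eqref{eq:common} holds on every ballot. By balance, there are equally many edges between any two of $A,B,D$. Hence the five relations
\[
d\succ z_1,\quad d\succ b,\quad d\succ a,\quad b\succ a,\quad z_2\succ a
\]
each hold on the same number of ballots, where $a,b,d$ refer to the ballot's own triple. By \eqref{eq:common}, the first relation implies the second and third, and the fifth implies the third and fourth. So all five hold on the same set of ballots. Select the triples of these ballots. Since $\nu(b,a)$, $\nu(d,a)$ and $\nu(d,b)$ equal 1 on edges, this is a solution.

\paragraph{Running time.}
Theorem~\ref{thm:frame} now gives an election in which $p$ can win if and only if the instance has a solution. It has $m=\Theta(q)$ candidates and $n=(mH)^{O(1)}$ voters. It is built in time $(m!\,H)^{O(1)}=2^{o(q^2)}$, and $p$ can win only by the scheduled order. An algorithm with running time $2^{o(m^2)}n^{O(1)}$ would therefore contradict Theorem~\ref{thm:triangle}. \qed

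\subsubsection{Proof of Theorem \ref{thm:upper}.}
Try every elimination order $c_1,\dots,c_m=p$. The order is realized exactly when, for all $r$ and $x\in R_{r+1}$, the difference $h_r(x)-h_r(c_r)$ is at least an integer determined by the visible points and the tie-breaking order. Write these at most $m^2$ conditions as $v\ge b$. Each ballot contributes to $v$ a vector with entries in $[-H,H]$. This vector depends only on the ballot's hidden set and on the sequence appended to it. There are at most $(m+1)^\ell$ hidden sets, and each has at most $K$ such sequences, for a constant $K=K(\ell)$.

Suppose that $k>K+1$ ballots share a hidden set, and choose $k'\in\{K,K+1\}$ with the parity of $k$. In any extension we can set aside exactly $k'$ of these ballots so that each sequence is used an even number of times among the rest. To do so, take one ballot for each sequence used an odd number of times, and then take pairs with equal sequences. Hence the possible totals of the $k$ ballots are exactly the vectors $v'+2v''$, where $v'$ is a possible total of $k'$ such ballots and $v''$ is one of $(k-k')/2$.

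Repeat this for every hidden set until at most $K+1$ of its ballots are left. The possible vectors $v$ are then exactly the sums $\sum_{i=0}^I2^iv_i$ with $v_i\in V_i$. Here $I\le\log_2n$, and $V_i$ is the set of possible totals of a known collection of at most $(K+1)(m+1)^\ell$ ballots. The entries of its vectors are bounded in absolute value by $G=H(K+1)(m+1)^\ell$. We can therefore list $V_i$ in time $(mH)^{O(m^2)}$ by adding one ballot at a time.

Put $b_0=b$ and $b_{i+1}=\lceil(b_i-v_i)/2\rceil$, coordinatewise. Then $\sum_i2^iv_i\ge b$ if and only if $b_{I+1}\le0$. By induction, each coordinate of $b_i$ is within $G+1$ of that of $b/2^i$. So at most $(2G+3)^{m^2}$ vectors $b_i$ are reachable for each $i$, and we compute them level by level. The factor $m!$ is absorbed in the stated bound. \qed

\subsubsection{Proof of Theorem \ref{thm:two}.}
Fix an elimination order $c_1,\dots,c_m=p$. Extending a ballot that hides one candidate changes no score. Consider a ballot that hides $\{a,b\}$, where $a$ comes before $b$ in the elimination order. If it is left unextended, completing it with $a$ last only raises the score of $b$ in rounds where $b$ is not the one to be removed. So we may consider completions only.

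Let $x_{ab}$ be the number of these ballots that are completed with $a$ last. It lies between zero and the number of such ballots. Try all of the at most $(n+1)^m$ values for the sums $\rho_a=\sum_bx_{ab}$. In round $r$, a remaining candidate $b$ is vetoed
\[
\text{const}+\rho_b-\sum_{a\in R_r\text{ before }b}x_{ab}
\]
times, where the constant depends only on $r$, $b$ and the fixed order. For $b=c_r$ the sum is empty. Thus, once $\rho$ is fixed, realizing the order amounts to integer lower bounds on these sums.

The sets of variables in these sums are nested for each $b$ and disjoint for different $b$, so they form a laminar family. The sets defining the $\rho_a$ form another. The incidence matrix of the union of two laminar families is totally unimodular \cite[Chapter 41]{schrijver}. Hence linear programming decides in polynomial time whether there is an integer solution. \qed

\end{document}
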